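\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\TV}{TV}

\title{The Minimax Cost of Few-for-Many Best-Arm Identification\\ for Every Correlation among the Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a few arms must serve many objectives, the measurement errors of the objectives are often dependent. Existing guarantees for few-for-many best-arm identification pay a factor $\sigma^2\log(KM/\delta)$ for $K$ arms and $M$ objectives, whatever the dependence. We determine how far this factor can be improved, for every covariance of Gaussian noise $Z$ with common variance $\sigma^2$. In the many-objective regime, identifying $L$ representatives at gap $\epsilon$ has minimax cost
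\[
\Theta\left(\frac{K}{\epsilon^2}\left[\bigl(\E\|Z\|_\infty\bigr)^2+\sigma^2\log\frac{L\log K}{\delta}\right]\right)
\]
with universal constants. For any known partition of the objectives, the same formula holds with the number of groups in place of $L$. The main step is a lower bound that randomly thins a generic-chaining tree and uses hypercontractivity to show that the thinning cannot be detected. It also shows that, under any covariance, the largest observed coordinate is minimax optimal up to a universal constant for estimating the largest coordinate of a Gaussian mean.
\end{abstract}

\section{Introduction}
A portfolio of models or treatments is often judged on far more criteria than it has members. \citet{Xue:2026} recently formalized the resulting learning problem as \emph{few-for-many best-arm identification}. A learner samples $K$ arms with $M$-dimensional rewards and selects a few representatives, so as to minimize the largest shortfall from the best attainable value of an objective. The objectives are either divided into known groups, with one representative each, or served jointly under a budget of $L$ arms.

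A basic feature of such applications is that the objectives are not measured independently. Accuracies on overlapping demographic subgroups, for example, are computed from the same test cases. A thousand nearly identical objectives should cost about as much as one, while a thousand independent objectives should cost more. The question is which function of the noise covariance measures this cost.

Existing results leave the question open from both sides. The algorithms \textsc{GFM-Elim} and \textsc{AFM-Elim} of \citet{Xue:2026} tolerate arbitrary dependence. They use $\widetilde O(\sigma^2\sum_a\Gamma_a^{-2}\log(KM/\delta))$ pulls, where $\Gamma_a$ is an effective gap, and the logarithm comes from a union bound over arms and objectives. The accompanying lower bound concerns independent objectives and is stated through a characteristic time. On instances with gap $\epsilon$, a bound of that type is at most $O(K\sigma^2\epsilon^{-2}\log(1/\delta))$, so it justifies no part of the factor $\log(KM)$.

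A natural replacement for $\sigma^2\log M$ is the squared Gaussian width $\omega^2=(\E\|Z\|_\infty)^2$ of the noise vector $Z$, which governs the estimation of a whole mean vector. Its necessity is much less clear. The learner only has to compare maxima, and a learner that knows the covariance might correct the bias of an empirical maximum without estimating the vector. Moreover, the width can accumulate over many scales, so that no set of well-separated objectives accounts for it. We show that there is no covariance for which such a correction saves more than a constant factor. Our contributions are the following.
\begin{itemize}
\item For every covariance, we construct two priors on mean vectors whose maxima differ by a constant, and which cannot be distinguished from $c\,\omega^2$ observations (Theorem~\ref{thm:priors}). This determines the minimax risk of estimating the largest coordinate of a Gaussian mean under arbitrary covariance (Corollary~\ref{cor:max}).

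\item We deduce that every correct few-for-many algorithm pays order $\omega^2/\Gamma_a^2$ per arm in the worst case, for every covariance and every prescribed profile of gaps (Theorem~\ref{thm:profile}). For $L\ge2$, the width term remains even if the learner may return half of all the arms (Corollary~\ref{cor:bi}).

\item We show that the union bound over arms can be reduced from $\log K$ to $\log(L\log K)$ and no further. The upper bound is attained by a new algorithm, \textsc{FM-Audit} (Theorem~\ref{thm:upper}). Together, these results give the minimax sample complexity up to universal constants, for both known and latent groups (Theorem~\ref{thm:minimax}).
\end{itemize}

\paragraph{Related Work.}
The closest work is \citet{Xue:2026}, whose problem we study. Characteristic times \citep{Garivier:2016} are also known for other multi-objective targets \citep{Chen:2025,Xue:2026b}, including Pareto sets with correlated objectives \citep{Kone:2025}. They describe a fixed instance as $\delta\to0$, a limit in which the width term disappears. Replacing a union bound by a Gaussian width is an established way to obtain upper bounds in linear bandits \citep{Katz:2020}. For independent noise, the $\sqrt{\log M}$ difficulty of estimating a maximum is classical; see \citet{Carpentier:2021} for refinements. We are not aware of an earlier lower bound that matches the width for every covariance. Appendix~\ref{app:related} gives further comparisons and the origins of our tools.

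\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$, use $\|\cdot\|$ for the supremum norm on $\R^M$, and let $e_m$ be the $m$-th unit vector. Logarithms are natural. The constants $c,C$ and those hidden by $\asymp$ are positive and universal.

Arm $a\in[K]$ has an unknown mean $\mu_a\in[0,1]^M$. A pull returns $\mu_a+Z$, where $Z\sim\N(0,\Sigma)$ is drawn afresh. The covariance $\Sigma$ is known and may be singular. Its diagonal entries equal $\sigma^2>0$, and it is otherwise arbitrary. For nonempty $T\subseteq[M]$, define the width
\[
\omega(T)=\E\max_{m\in T}|Z_m|,\qquad \omega=\omega([M]).
\]
It is subadditive in $T$, and $\sigma\sqrt{2/\pi}\le\omega\le\sigma\sqrt{2\log(2M)}$. By Gaussian concentration \citep[Chapter~5]{BLM:2013}, if $\varphi$ is $1$-Lipschitz for $\|\cdot\|$, then $\varphi(Z)-\E\varphi(Z)$ is $\sigma^2$-sub-Gaussian. In particular,
\begin{equation}\label{eq:conc}
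\PP\bigl(\varphi(Z)>\E\varphi(Z)+u\bigr)\le e^{-u^2/(2\sigma^2)},\qquad u\ge0.
\end{equation}

\paragraph{Known Objective Groups.}
We use the losses of \citet{Xue:2026} with unit weights. Let $\mu_m^\star=\max_a\mu_{a,m}$. Given a partition $\mathcal G=\{G_1,\ldots,G_Q\}$ of $[M]$, the learner must find, for each $q$, the arm minimizing $R_q(a)=\max_{m\in G_q}(\mu_m^\star-\mu_{a,m})$.

\paragraph{Latent Objective Groups.}
Given a budget $L$, let $\mathcal S_L$ be the family of $L$-element sets of arms. The learner must find the set $S_L^\star\in\mathcal S_L$ minimizing
\[
\Phi(S)=\max_{m\in[M]}\Bigl(\mu_m^\star-\max_{a\in S}\mu_{a,m}\Bigr).
\]
With $\Delta(S)=\Phi(S)-\Phi(S_L^\star)$, the effective gap of \citet{Xue:2026} can be written as
\begin{equation}\label{eq:gap}
\Gamma_a=\max\left\{\min_{S\ne S_L^\star}\frac{\Delta(S)}8,\ \min\left\{\min_{S\ni a}\frac{\Delta(S)}8,\ \min_m\frac{\mu_m^\star-\mu_{a,m}}4\right\}\right\}.
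\end{equation}

\paragraph{Minimax Sample Complexity.}
An instance is \emph{$\epsilon$-separated} if its minimizer is unique and every competitor has a loss larger by more than $\epsilon$. For known groups, this is required in every group. An algorithm is \emph{$\delta$-correct} if, on every $\epsilon$-separated instance, it stops and returns the optimum with probability at least $1-\delta$. Let $N_a$ be the number of pulls of arm $a$, and let $\tau=\sum_aN_a$. We write $\mathsf T_L$ and $\mathsf T_{\mathcal G}$ for
\[
\inf_{\delta\text{-correct algorithms}}\ \sup_{\epsilon\text{-separated }\mu}\E_\mu[\tau]
\]
in the latent-group and known-group settings. All bandit results are stated in the following regime.

\begin{assumption}\label{ass}
Let $D=L$ for latent groups and $D=Q$ for known groups. We have $K\ge64$, $M\ge\log K$, $1\le D\le\min\{K,M\}/4$, $0<\epsilon\le\min\{\sigma,10^{-3}\}$, and $0<\delta\le1/20$.
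\end{assumption}

We do not require each objective to have a unique best arm. Requiring it would change nothing. Our hard instances have gap at least $2\epsilon$ and means below $0.7$, so ties can be removed by adding a small generic multiple of $a$ to all the means of arm $a$.

\section{A Finite-Time Auditing Algorithm}
This section gives the upper bound. By Eq.~(\ref{eq:conc}), the average of
\[
n_\eta(\beta)=\left\lceil\eta^{-2}\bigl(\omega+\sigma\sqrt{2\log(1/\beta)}\bigr)^2\right\rceil
\]
pulls is within $\eta$ of the mean vector with probability at least $1-\beta$. Using these sample sizes in the phases of \textsc{GFM-Elim} and \textsc{AFM-Elim} preserves their confidence event. It therefore replaces $\sigma^2\log(KM/\delta)$ by $\omega^2+\sigma^2\log(K/\delta)$ in their guarantees. To go below $\log K$, an algorithm must succeed while many of its estimates are wrong. \textsc{FM-Audit}, given in Algorithm~\ref{alg}, estimates all arms cheaply and then searches for the errors that affect the answer.

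We describe the latent-group version. Let
\[
\eta=\frac{\epsilon}{13},\qquad \alpha=\left\lceil\frac{6L\log K}{\delta}\right\rceil^{-1},\qquad p=\alpha^5,\qquad R=\lceil\alpha^2K\rceil.
\]
A \emph{scan} of an arm is the average of $n_\eta(p)$ fresh pulls. An \emph{audit} of arm $a$ is the average $z_a$ of $n_\eta(\alpha/K)$ fresh pulls, and it is performed at most once. Each arm is scanned three times, giving $x_a,x_a',x_a''$. The arm is \emph{stable} if both $x_a'$ and $x_a''$ are within $2\eta$ of $x_a$. It is \emph{rejected} if it has been audited and $\|z_a-x_a\|>2\eta$. At any time, let $\widehat\mu_a=z_a$ if $a$ has been audited, and $\widehat\mu_a=x_a$ otherwise. Define
\begin{equation}\label{eq:score}
g_S(y)=\max_{m\in[M]}\Bigl(y_m-\max_{a\in S}x_{a,m}\Bigr),\qquad \widehat\Psi(S)=\max_{b\in[K]}g_S(\widehat\mu_b).
\end{equation}

The algorithm first audits a random set $\mathcal U$ of arms and fixes
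\[
t_S=\max_{b\in\mathcal U}g_S(z_b),\qquad F(y)=\{S\in\mathcal S_L:g_S(y)>t_S+3\eta\},
\]
where $\max\emptyset=-\infty$. Thus $F(y)$ lists the sets whose estimated loss would rise if some arm had mean $y$. Let $\xi\sim\N(0,\Sigma/n_\eta(p))$ have the law of a scan error. Let $W_b$ be the sum of a unit mass at $x_b$ and the law of $x_b-\xi$, with $x_b$ held fixed. Choose a probability distribution $\nu$ on $\mathcal S_L$ that maximizes
\begin{equation}\label{eq:program}
\sum_{b=1}^K\int_{\{y:F(y)\ne\emptyset\}}\log\nu(F(y))\,W_b(dy),
\end{equation}
and define, with $0/0=0$,
\begin{equation}\label{eq:pi}
f(y)=\nu(F(y)),\qquad \pi_S(b)=\frac1{2K}\int\frac{\one\{S\in F(y)\}}{f(y)}\,W_b(dy).
\end{equation}
Lemma~\ref{lem:pi} shows that $\sum_b\pi_S(b)\le1$. The weights $\pi_S$ tell the algorithm where to look for an overlooked arm that makes $S$ a poor choice.

\begin{algorithm}[tb]
\caption{\textsc{FM-Audit}: Few-for-Many Identification by Selective Audits}\label{alg}
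\begin{algorithmic}[1]
\Require Accuracy $\epsilon$, confidence $\delta$, budget $L$, covariance $\Sigma$
\State Scan every arm three times
\State Put each arm in $\mathcal U$ independently with probability $\alpha$, and audit $\mathcal U$
\State Compute $f$ and $(\pi_S)_{S\in\mathcal S_L}$ by Eqs.~(\ref{eq:program})--(\ref{eq:pi})
\State Audit every arm $b$ that is unstable or has $f(x_b)>\alpha^{-3}/K$
\State Draw $r^\star$ uniformly from $[R]$
\For{$r=1,\ldots,R$}
\State Let $S_r$ minimize $\widehat\Psi$ over the sets with no rejected arm (over $\mathcal S_L$ if there is none)
\If{$r=r^\star$} \State \Return $S_r$ \EndIf
\State Draw at most one arm, choosing $b$ with probability $\pi_{S_r}(b)$
\State Audit the drawn arm and all arms of $S_r$
\EndFor
\end{algorithmic}
\end{algorithm}

For known groups, we run one copy per group with $L=1$ and confidence $\delta/Q$, restricting the maximum over $m$ in Eq.~(\ref{eq:score}) to $G_q$. All copies share the same scans.

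\begin{theorem}[Sample complexity]\label{thm:upper}
On every instance, with probability at least $1-\delta$, \textsc{FM-Audit} returns an answer whose loss is within $\epsilon$ of the optimum (in every group, for known groups). Its number of pulls satisfies
\[
\E[\tau]\le\frac{CK}{\epsilon^2}\left(\omega^2+\sigma^2\log\frac{D\log K}{\delta}\right).
\]
\end{theorem}

Theorem~\ref{thm:upper} shows that the number of objectives need not enter the cost except through the width. In particular, \textsc{FM-Audit} is $\delta$-correct although its scans fail with a probability that is only polylogarithmically small in $K$ when $D$ and $\delta$ are fixed. The proof is in Appendix~\ref{app:upper}.

\section{Information-Theoretic Lower Bounds}
We now show that each term of Theorem~\ref{thm:upper} is necessary. The characteristic time is too small for this purpose. Changing the optimum of an $\epsilon$-separated instance requires moving some mean by at least $\epsilon/4$, which costs a Kullback--Leibler divergence of at least $\epsilon^2/(32\sigma^2)$ per pull of that arm. The characteristic time is therefore at most $32K\sigma^2/\epsilon^2$. We instead compare mixtures of instances.

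\begin{theorem}[Two priors for every covariance]\label{thm:priors}
There is a universal $c_0>0$ with the following property. For every $T\subseteq[M]$ with $\omega(T)\ge\omega/2$, there are a nonempty $J\subseteq T$ and probability measures $P_0,P_1$ on $[-5,5]^M$ such that
\[
\max_{m\in J}\theta_m\le\tfrac14\quad P_0\text{-almost surely},\qquad
\max_{m\in J}\theta_m\ge\tfrac34\quad P_1\text{-almost surely},
\]
and, for all real $0<n\le c_0\omega^2$,
\[
\TV\bigl(P_0*\N(0,\Sigma/n),\,P_1*\N(0,\Sigma/n)\bigr)\le\tfrac1{10}.
\]
For $T=[M]$, this holds for every nonzero covariance, including those with unequal variances.
\end{theorem}

Up to scaling and truncation, $P_0$ is the law of the noise itself, and $P_1$ reweights that law so that its largest coordinate in $T$ falls in $J$. The set $J$ must be thin enough to have much smaller width than $T$. It must also be rich enough that the reweighting is invisible after more noise is added. We obtain both properties by sampling a subtree of an optimal chaining tree, keeping a small fixed power of the allowed number of cells at each level. The proof is in Appendix~\ref{app:priors}. A first consequence does not involve bandits.

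\begin{corollary}[Estimating the largest mean]\label{cor:max}
For every covariance matrix $\Sigma$ and $Z\sim\N(0,\Sigma)$,
\[
c\,\E\|Z\|\le\inf_{\widehat\varphi}\sup_{\theta\in\R^M}\E\Bigl|\widehat\varphi(\theta+Z)-\max_m\theta_m\Bigr|\le\E\|Z\|.
\]
\end{corollary}

For identification, we give each arm its own copy of the two priors, at a scale of our choice.

\begin{theorem}[Gap-dependent lower bound]\label{thm:profile}
In the latent-group setting, fix any numbers $\gamma_{L+2},\ldots,\gamma_K\in[\epsilon,10^{-3}]$. For every $\delta$-correct algorithm, there is an $\epsilon$-separated instance with $\gamma_b\le\Gamma_b\le34\gamma_b$ for all $b\ge L+2$ on which
\[
\E_\mu[\tau]\ge c\,\omega^2\sum_{b=L+2}^K\frac1{\Gamma_b^2}.
\]
\end{theorem}

Theorem~\ref{thm:profile} shows that, in a bound expressed through the effective gaps, the factor $\sigma^2\log M$ can be lowered to $\omega^2$ and no further. This is true separately for each covariance, even for an algorithm designed for that covariance. The bicriteria relaxation used by \textsc{BiAFM-Greedy} \citep{Xue:2026} does not avoid this cost.

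\begin{corollary}[Bicriteria lower bound]\label{cor:bi}
Let $L\ge2$. Suppose that an algorithm always returns at most $K/2$ arms and that, on every instance, its output $\widehat S$ satisfies $\Phi(\widehat S)\le\min_{S\in\mathcal S_L}\Phi(S)+\epsilon$ with probability at least $1-\delta$. Then $\E_\mu[\tau]\ge cK\omega^2/\epsilon^2$ on some instance.
\end{corollary}

Both results are proved in Appendix~\ref{app:profile}. Adding a lower bound for the logarithmic term gives our main result.

\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
Under Assumption~\ref{ass}, for every covariance with diagonal $\sigma^2$ and every partition $\mathcal G$ into $Q$ groups,
\[
\mathsf T_L\asymp\frac K{\epsilon^2}\left(\omega^2+\sigma^2\log\frac{L\log K}\delta\right),\qquad
\mathsf T_{\mathcal G}\asymp\frac K{\epsilon^2}\left(\omega^2+\sigma^2\log\frac{Q\log K}\delta\right).
\]
\end{theorem}

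The term $\log\log K$ is present even for a single representative and perfectly correlated objectives. It arises because the ideal values are unknown. With $K$ candidates, the choice of one representative can reveal the outcomes of order $\log K$ separate searches for ideal values, and all of these searches must succeed. The theorem also shows that knowing the groups changes the worst-case cost by at most a constant factor. The proof is in Appendix~\ref{app:minimax}.

\section{Examples}
We evaluate Theorem~\ref{thm:minimax} on four covariances. The variables $X$ below are independent standard Gaussians.

\paragraph{Independent objectives.}
Here $\omega^2\asymp\sigma^2\log M$. Since $D\log K\le M^2$, the minimax cost is of order $K\sigma^2\epsilon^{-2}\log(M/\delta)$. The factor $\log M$ in the bounds of \citet{Xue:2026} is thus necessary, while the factor $\log K$ can be removed.

\paragraph{A shared source of noise.}
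If $Z_m=\sigma(\sqrt\varrho X_0+\sqrt{1-\varrho}X_m)$, then $\omega^2\asymp\sigma^2(1+(1-\varrho)\log M)$. A fixed correlation $\varrho<1$ saves only a constant factor.

\paragraph{Nested subgroups.}
Standardized scores on a chain of nested subgroups have noise $Z_m=\sigma(X_1+\cdots+X_m)/\sqrt m$. Then $\omega^2\asymp\sigma^2\log\log M$, by \citet{Darling:1956} and Eq.~(\ref{eq:conc}). For fixed $D$ and $\delta$, the factor $\log(KM)$ improves to $\log\log(KM)$, and this is optimal.

\paragraph{Noise at many scales.}
Index the objectives by $m=(m_1,\ldots,m_s)$ with $m_k\in[2^{2^k}]$, and let $Z_m=\sum_{k=1}^s2^{-k/2}X_{k,m_k}$. Then $\sigma\asymp1$, and each scale adds a constant to the expected maximum, so $\omega\asymp s$. Objectives that agree in their first $k$ indices are within $L^2$ distance $2^{(1-k)/2}$. Hence every $u$-separated set $A$ of objectives has $u^2\log|A|=O(1)$. A bound based on packing numbers at one scale would therefore miss the factor $s^2$ in Theorem~\ref{thm:minimax}.

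\section{Conclusion and Future Work}
We determined the minimax sample complexity of few-for-many identification for every correlation structure of Gaussian noise. The objectives enter through the Gaussian width, and the union bound over arms shrinks to $\log(D\log K)$. Neither term can be improved for any covariance in the model.

Several questions remain. \textsc{FM-Audit} uses the covariance and enumerates $\mathcal S_L$, and we make no claim about its computational efficiency. Our matching logarithmic term assumes equal weights and variances, as well as $M\ge\log K$. It would also be interesting to obtain a counterpart of Theorem~\ref{thm:priors} for non-Gaussian noise.

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Extended Related Work}\label{app:related}

\paragraph{Widths in pure exploration.}
\citet{Katz:2020} use Gaussian widths to avoid union bounds in linear and combinatorial bandits, and \citet{Maiti:2026} study the power of adaptivity in the minimax linear problem. There the Gaussian process is indexed by arms, and its covariance depends on the sampling design. Here it is indexed by objectives and its covariance is given. Our lower bounds apply to all adaptive algorithms.

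\paragraph{Testing and nonsmooth functionals.}
Comparing two mixtures is the standard route to lower bounds for nonsmooth functionals. Under independent noise, the mixtures are often built by matching moments \citep{Cai:2011,Carpentier:2021}. Detection of sparse or structured signals with dependent test statistics is studied by \citet{Hall:2010} and \citet{Addario:2010}. Their lower bounds use structure in the covariance or in the signal class, whereas Theorem~\ref{thm:priors} assumes none.

\paragraph{Origins of the tools.}
Theorem~\ref{thm:priors} uses the majorizing measure theorem of \citet{Talagrand:1987} and the hypercontractive inequality of \citet{Nelson:1973}. Approximating a mixture by a random submixture is the soft-covering idea of \citet{Wyner:1975}; see \citet{Cuff:2013} for layered versions. Lemma~\ref{lem:count} adapts the lower-bound method for noisy threshold functions of \citet{Feige:1994}, with partial revelation as in \citet{Gu:2025}. In the algorithm, bounding the number of violators by an initial random sample follows \citet{Clarkson:1995}. The optimality condition of Eq.~(\ref{eq:program}) is the one behind entropy splitting for antiblocking corners \citep{Csiszar:1990}. Avoiding a full union bound in noisy Boolean evaluation goes back to \citet{Feige:1994} and \citet{Kenyon:1994}.

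\section{Analysis of the Auditing Method: \textsc{FM-Audit}}\label{app:upper}
\subsection{Critical arms and search weights}
For the analysis, draw every audit value $z_a$ in advance and let all $R$ rounds run, independently of $r^\star$. Let $\mathcal H$ be the $\sigma$-field generated by $(x_a)_a$, $(z_a)_a$ and $\mathcal U$. It determines $g_S$, $t_S$, $F$, $\nu$ and $\pi_S$. Each $g_S$ is $1$-Lipschitz. With $\Psi(S)=\max_bg_S(\mu_b)$, we have
\begin{equation}\label{eq:psi}
|\Psi(S)-\Phi(S)|\le\max_{a\in S}\|x_a-\mu_a\|.
\end{equation}
Call arm $b$ \emph{critical} for $S$ if $g_S(\mu_b)>t_S+\eta$. Let $\mathcal E\in\mathcal H$ be the event that $\|z_a-\mu_a\|\le\eta$ for all $a$ and that every $S$ has at most $\alpha^{-2}$ critical arms.

\begin{lemma}\label{lem:event}
$\PP(\mathcal E)\ge1-2\alpha$.
\end{lemma}
\begin{proof}
All audits are accurate with probability at least $1-\alpha$. If $K\le\alpha^{-2}$, nothing more is needed. Otherwise, condition on $(x_a)_a$ and, for each $S$, sort the arms by decreasing $g_S(\mu_b)$. The probability that $\mathcal U$ misses the first $\alpha^{-2}$ arms for some $S$ is at most
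\[
K^Le^{-1/\alpha}\le e^{-1/(2\alpha)}\le\alpha.
\]
If $b_0\in\mathcal U$ is among these arms and its audit is accurate, then $t_S+\eta\ge g_S(\mu_{b_0})$. Every critical arm therefore precedes $b_0$.
\end{proof}

Define
\[
\kappa_b=\nu\{S:b\text{ is critical for }S\},\qquad
\psi_b=\PP_\xi\bigl(\|\mu_b+\xi-x_b\|\le2\eta\bigr).
\]

\begin{lemma}[Search weights]\label{lem:pi}
The maximum in Eq.~(\ref{eq:program}) is attained, and the following statements hold.
\begin{enumerate}
\item $\sum_b\pi_S(b)\le1$ for every $S$.
\item If $\|y-\mu_b\|\le2\eta$, then $f(y)\le\kappa_b$. On $\mathcal E$, $\sum_b\kappa_b\le\alpha^{-2}$.
\item If $\psi_b>0$ and $g_S(\mu_b)>t_S+5\eta$, then $\kappa_b>0$ and $\pi_S(b)\ge\psi_b/(2K\kappa_b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For nonempty $A\subseteq\mathcal S_L$, let $w_A=\sum_bW_b\{y:F(y)=A\}$. The objective is the finite sum $\sum_{A:w_A>0}w_A\log\nu(A)$. It is upper semicontinuous and finite at the uniform distribution. A maximizer therefore exists, and it has $\nu(A)>0$ whenever $w_A>0$. The derivative in the direction of the point mass at $S$ is nonpositive, so
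\[
\sum_{A\ni S:\,w_A>0}\frac{w_A}{\nu(A)}\le\sum_Aw_A\le2K.
\]
This is the first statement.

If $\|y-\mu_b\|\le2\eta$ and $S\in F(y)$, then $g_S(\mu_b)>t_S+\eta$. Hence $f(y)\le\kappa_b$. Also, $\sum_b\kappa_b$ is the $\nu$-average of the number of critical arms. This proves the second statement.

For the third, the ball of radius $2\eta$ around $\mu_b$ has $W_b$-measure at least $\psi_b$. Every $y$ in this ball has $S\in F(y)$, and $W_b$-almost every such $y$ has $0<f(y)\le\kappa_b$. Restricting the integral in Eq.~(\ref{eq:pi}) to the ball gives the claim.
\end{proof}

Call $b$ \emph{misleading} if it is stable and $\|x_b-\mu_b\|>3\eta$. Given $\mathcal H$, arm $b$ is stable with probability $\psi_b^2$. If $\|x_b-\mu_b\|>3\eta$, then $\psi_b\le\PP(\|\xi\|>\eta)\le p$. Consequently,
\begin{equation}\label{eq:mislead}
\PP(b\text{ is misleading}\mid\mathcal H)\le\min\{p\psi_b,\,p^2\}.
\end{equation}
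Call round $r$ \emph{bad} if, when $S_r$ is selected, either
\begin{enumerate}
\item[(a)] some unaudited misleading arm $b$ has $g_{S_r}(\mu_b)>t_{S_r}+5\eta$, or
\item[(b)] some $a\in S_r$ has $\|x_a-\mu_a\|>3\eta$.
\end{enumerate}

\begin{lemma}[Few bad rounds]\label{lem:bad}
$\PP(\mathcal E\text{ holds and round }r^\star\text{ is bad})\le3\alpha$.
\end{lemma}
\begin{proof}
Condition on $\mathcal H$ and all the scans, and fix a misleading arm $b$. Almost surely $\psi_b>0$. In each round in which $b$ satisfies (a), it is drawn with conditional probability at least $\psi_b/(2K\kappa_b)$. Once drawn, it is audited and never satisfies (a) again. The expected number of such rounds is therefore at most $2K\kappa_b/\psi_b$. By Eq.~(\ref{eq:mislead}) and Lemma~\ref{lem:pi}, on $\mathcal E$ the expected number of rounds of type (a), given $\mathcal H$, is at most
\[
\sum_b2pK\kappa_b\le2\alpha^3K.
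\]
On $\mathcal E$, an arm with $\|x_a-\mu_a\|>3\eta$ is rejected as soon as it is audited. As long as some set has no rejected arm, every round of type (b) therefore rejects a new arm with $\|x_a-\mu_a\|>3\eta$. The expected number of such arms is at most $pK$. Finally, on $\mathcal E$, any fixed set remains free of rejected arms unless one of its $L$ first scans has error above $\eta$. Since $r^\star$ is uniform and $R\ge\alpha^2K$, the probability in the lemma is at most $2\alpha+\alpha^3+Lp\le3\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix an optimal set $S^\star$, and let
\[
\mathcal V=\{b:S^\star\in F(x_b),\ f(x_b)\le\alpha^{-3}/K\}.
\]
This set is determined by $\mathcal H$. The unit mass at $x_b$ gives $\pi_{S^\star}(b)\ge\alpha^3/2$ for $b\in\mathcal V$, so $|\mathcal V|\le2\alpha^{-3}$. Consider the event on which $\mathcal E$ holds, round $r^\star$ is not bad, no arm of $\mathcal V$ is misleading, and $\|x_a-\mu_a\|\le\eta$ for all $a\in S^\star$. By Lemmas~\ref{lem:event} and~\ref{lem:bad} and Eq.~(\ref{eq:mislead}), it fails with probability at most
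\[
2\alpha+3\alpha+2\alpha^{-3}p^2+Lp\le6\alpha\le\delta.
\]
We work on this event at round $r^\star$, and write $S=S_{r^\star}$. Every unaudited arm $b$ is stable and has $f(x_b)\le\alpha^{-3}/K$.

We first show that $\widehat\Psi(S^\star)\le\Psi(S^\star)+4\eta$. An audited arm has error at most $\eta$. An unaudited arm in $\mathcal V$ has error at most $3\eta$, because it is not misleading. Any other unaudited arm has $g_{S^\star}(x_b)\le t_{S^\star}+3\eta\le\Psi(S^\star)+4\eta$.

Next, $\widehat\Psi(S)\ge\Psi(S)-5\eta$. If $\Psi(S)\le t_S+5\eta$, this follows from $\widehat\Psi(S)\ge t_S$. Otherwise, take an arm $b$ attaining $\Psi(S)$. The round is not bad, so $b$ is audited or is not misleading. In both cases $\|\widehat\mu_b-\mu_b\|\le3\eta$.

No arm of $S^\star$ is rejected, so $\widehat\Psi(S)\le\widehat\Psi(S^\star)$. With Eq.~(\ref{eq:psi}), we obtain
\[
\Phi(S)\le\Psi(S)+3\eta\le\widehat\Psi(S^\star)+8\eta\le\Psi(S^\star)+12\eta\le\Phi(S^\star)+\epsilon.
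\]

It remains to count audits. The set $\mathcal U$ has expected size $\alpha K$. The expected number of arms with a scan error above $\eta$ is at most $3pK$, and these include all unstable arms. By Lemma~\ref{lem:pi}, on $\mathcal E$ at most $\alpha K$ of the other arms have $f(x_b)>\alpha^{-3}/K$. The complement of $\mathcal E$ contributes at most $2\alpha K$ audits in expectation. The loop performs at most $(R-1)(L+1)\le\alpha K$ audits. Hence
\[
\E[\tau]\le3K\,n_\eta(p)+6\alpha K\,n_\eta(\alpha/K).
\]
Since $\alpha\log K\le1$ and $\epsilon\le\sigma$, this has the stated order.

For known groups, the same proof applies to each copy, and a union bound gives correctness. The scans are paid for once. The audit term is multiplied by $Q$, and now $Q\alpha\log K\le1$, so the bound follows with $D=Q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:priors}}\label{app:priors}
We use two published results.

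\paragraph{Generic chaining and majorizing measures.}
For nonempty $I\subseteq[M]$, let $w(I)=\E\max_{m\in I}Z_m$. Diameters refer to the pseudometric $(\E(Z_m-Z_{m'})^2)^{1/2}$. A sequence $(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $I$ is \emph{admissible} if $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. Its \emph{value} is
\[
\max_{m\in I}\sum_{k\ge0}2^{k/2}\diam A_k(m),
\]
where $A_k(m)$ is the cell of $\mathcal A_k$ containing $m$. There is a universal $C_1\ge1$ such that every admissible sequence has value at least $w(I)/C_1$, and some admissible sequence has value at most $C_1w(I)$ \citep[Chapter~2]{Talagrand:2014}.

\paragraph{Hypercontractivity.}
Let $X,X'$ be independent standard Gaussian vectors in $\R^M$, and let $\|\cdot\|_{L^q}$ refer to their law. For $\rho\in(0,1)$, put $U_\rho h(x)=\E h(\rho x+\sqrt{1-\rho^2}X')$. Then $\|U_\rho h\|_{L^2}\le\|h\|_{L^{1+\rho^2}}$ \citep{Nelson:1973}. The operator $U_\rho$ is self-adjoint. Thus, if $Y$ is independent of $X'$ and has density $h$ with respect to the standard Gaussian law, then $\rho Y+\sqrt{1-\rho^2}X'$ has density $U_\rho h$.

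\begin{proof}[Proof of Theorem~\ref{thm:priors}]
We use only that all variances are at most $\sigma^2$ and that some objective in $T$ has variance $\sigma^2$. This covers the last sentence of the theorem. Fix a positive integer $j$ with $C_1^22^{-j/2}\le1/16$, and set
\[
\rho^2=2^{-j-2},\qquad C_2=240C_1,\qquad w=w(T).
\]
For any $m_0\in T$, we have $\max_T|Z_m|\le|Z_{m_0}|+\max_TZ_m-\min_TZ_m$. Therefore
\begin{equation}\label{eq:wcompare}
\omega\le2\omega(T)\le4w+2\sigma.
\end{equation}

Suppose first that $w<C_2\sigma$. Take $m\in T$ with variance $\sigma^2$, and let $J=\{m\}$. Let $P_0$ and $P_1$ be the point masses at $0$ and at $\Sigma e_m/\sigma^2\in[-1,1]^M$. The two Gaussian laws have divergence $n/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/10$ for $n\le\sigma^2/25$. Since $\omega\le(4C_2+2)\sigma$, the theorem follows in this case. From now on $w\ge C_2\sigma$, so that $\omega\le9w/2$ by Eq.~(\ref{eq:wcompare}).

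\paragraph{Step 1: a random subtree.}
Take an admissible sequence $(\mathcal A_k)$ for $T$ with value at most $C_1w$. Choose $\bar k\ge j+4$ with $2^{2^{\bar k}}\ge|T|$. We may replace $\mathcal A_k$ by the partition into singletons for all $k\ge\bar k$, since this does not increase the value.

Realize $Z=\Sigma^{1/2}X$. Let $m^\star(x)$ be the smallest $m\in T$ that maximizes $(\Sigma^{1/2}x)_m$. For $A\subseteq T$, put
\[
p_A=\PP(m^\star(X)\in A),\qquad f_A(x)=\frac{\one\{m^\star(x)\in A\}}{p_A}\quad\text{if }p_A>0.
\]
Cells with $p_A=0$ are omitted from all sums below.

Let $n_{j+3}=1$ and $n_k=2^{2^{k-j}}$ for $k\ge j+4$. We build a tree with $n_k$ nodes at level $k$, for $j+3\le k\le\bar k$. The root has label $T$. A node at level $k-1$ with label $A$ has $n_k/n_{k-1}$ children. Each child independently receives a label $A'\in\mathcal A_k$ with $A'\subseteq A$, chosen with probability $p_{A'}/p_A$. Labels may repeat. By induction, the label of any fixed node at level $k\ge j+4$ has law $(p_A)_{A\in\mathcal A_k}$.

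Let $h_k$ be the average of $f_A$ over the nodes at level $k$, and let $h=h_{\bar k}$. Let $J$ be the union of the labels at level $\bar k$. Then $h$ is a probability density with respect to the standard Gaussian law, and it vanishes unless $m^\star(x)\in J$. Given a parent label $A$, the mean of a child's function $f_{A'}$ is $f_A$. Hence $(h_k)$ is a martingale that starts from the constant function $1$.

\paragraph{Step 2: the subtree has small width.}
For $k\ge j+4$, at most $n_k$ cells of $\mathcal A_k$ meet $J$. Define partitions of $J$ by $\mathcal B_i=\{J\}$ for $i\le3$, and let $\mathcal B_i$ be the restriction of $\mathcal A_{i+j}$ to $J$ for $i\ge4$. Since $n_{i+j}=2^{2^i}$, this sequence is admissible. All diameters are at most $2\sigma$, so its value is at most $15\sigma+2^{-j/2}C_1w$. For every realization of the tree, it follows that
\begin{equation}\label{eq:thin}
w(J)\le15C_1\sigma+C_1^22^{-j/2}w\le\frac w8.
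\end{equation}

\paragraph{Step 3: noise hides the subtree.}
Hypercontractivity gives
\[
\|U_\rho f_A\|_{L^2}^2\le p_A^{2/(1+\rho^2)-2}\le p_A^{-2\rho^2}.
\]
Since $2\rho^2\le1$, Jensen's inequality yields, for $k\ge j+4$,
\[
\sum_{A\in\mathcal A_k}p_A\|U_\rho f_A\|_{L^2}^2\le|\mathcal A_k|^{2\rho^2}\le2^{2^{k-j-1}}=\sqrt{n_k}.
\]
Given the earlier levels, $h_k-h_{k-1}$ is an average of $n_k$ independent centered terms $f_{A'}-f_A$. Centering does not increase second moments, so
\[
\E_{\rm tree}\|U_\rho(h_k-h_{k-1})\|_{L^2}^2\le\frac1{n_k}\sum_{A'\in\mathcal A_k}p_{A'}\|U_\rho f_{A'}\|_{L^2}^2\le n_k^{-1/2}.
\]
Martingale increments are orthogonal, and therefore
\begin{equation}\label{eq:chi}
\E_{\rm tree}\|U_\rho h-1\|_{L^2}^2\le2^{-8}+2^{-16}+2^{-32}+\cdots\le2^{-7}.
\end{equation}

\paragraph{Step 4: the priors.}
Consider the following events, viewed as sets of values of $X$:
\[
B_0=\Bigl\{\max_{m\in J}Z_m>\tfrac w4\Bigr\}\cup\{\|Z\|>5w\},\qquad
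B_1=\Bigl\{\max_{m\in T}Z_m<\tfrac{3w}4\Bigr\}\cup\{\|Z\|>5w\}.
\]
By Eq.~(\ref{eq:thin}) and $\omega\le9w/2$, each of the constituent events is a deviation from the mean by at least $w/8$. By Eq.~(\ref{eq:conc}), each of $B_0$ and $B_1$ has Gaussian probability at most $2e^{-C_2^2/128}\le2^{-7}$.

The event $B_1$ does not depend on the tree, and $\E_{\rm tree}h=1$. Together with Eq.~(\ref{eq:chi}), this shows that some realization of the tree satisfies
\[
\|U_\rho h-1\|_{L^2}^2+\E\bigl[h(X)\one_{B_1}(X)\bigr]\le2^{-6}.
\]
Fix such a tree. Let $Y_0$ be standard Gaussian and let $Y_1$ have density $h$. Let $P_i$ be the law of $\Sigma^{1/2}Y_i/w$ conditioned on $Y_i\notin B_i$. Both laws are supported on $[-5,5]^M$. The bound on the maximum under $P_0$ holds by definition. The bound under $P_1$ holds because $m^\star(Y_1)\in J$ almost surely.

The laws of $\rho Y_i+\sqrt{1-\rho^2}X'$, for $i=0,1$, are at total variation distance at most $\frac12\|U_\rho h-1\|_{L^2}\le1/16$. Applying the linear map $\Sigma^{1/2}/(\rho w)$ gives the same bound for
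\[
\frac{\Sigma^{1/2}Y_i}{w}+\N\Bigl(0,\frac{1-\rho^2}{\rho^2w^2}\Sigma\Bigr).
\]
Adding further independent noise extends it to the noise covariance $\Sigma/n$ for every $n\le\rho^2w^2$. The two conditionings add at most $2^{-7}+2^{-6}$, for a total of $11/128<1/10$. Since $w\ge2\omega/9$ and $\rho$ is universal, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
The largest observed coordinate has error at most $\|Z\|$, which gives the upper bound. For the lower bound, assume $\Sigma\ne0$ and apply Theorem~\ref{thm:priors} with $T=[M]$ and $n=c_0\omega^2$. Under both priors, subtract $10$ from the coordinates outside $J$, and then multiply by $\sqrt n$. The largest coordinate is now at most $\sqrt n/4$ under one prior and at least $3\sqrt n/4$ under the other. The two laws of $\theta+Z$ are within $1/10$ in total variation. Under one of the priors, any estimator therefore falls on the wrong side of $\sqrt n/2$ with probability at least $9/20$. Its risk is at least $9\sqrt n/80$.
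\end{proof}

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}
\begin{proof}
Split $[M]$ into two parts, each with at least $L$ objectives. By subadditivity, one part $T$ has $\omega(T)\ge\omega/2$. Take $J,P_0,P_1$ from Theorem~\ref{thm:priors}. Designate $L-1$ objectives outside $T$ as \emph{private}. All other objectives outside $J$ are \emph{control} objectives, and there is at least one.

Arms $3,\ldots,L+1$ are \emph{anchors}. Each has mean $1/2$ on its own private objective and mean $0$ on all other objectives. The arms $b\ge L+2$ are \emph{probes}. The remaining means are as follows.
\[
\begin{array}{l|ccc}
 & m\in J & \text{control} & \text{private}\\\hline
\text{arm }1 & \frac12 & \frac12 & 0\\[2pt]
\text{arm }2 & \frac12+2\epsilon & \frac12-4\epsilon & 0\\[2pt]
\text{probe }b & \frac12-12\gamma_b+24\gamma_b\theta_{b,m} & \frac18+24\gamma_b\theta_{b,m} & \frac18+24\gamma_b\theta_{b,m}
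\end{array}
\]
The vectors $\theta_b$ are independent. Under $\PP_0$, all of them have law $P_0$. Under $\PP_b$, the vector $\theta_b$ has law $P_1$ and the others have law $P_0$. All means lie in $[0,1]$, and the means of a probe outside $J$ lie in $[0,1/4]$.

For $i=1,2$, let $S^{(i)}$ consist of the anchors and arm $i$. Any other set omits an anchor or consists of the anchors and a probe. In both cases its loss is at least $1/4$.

Under $\PP_0$, the means of probe $b$ on $J$ lie in $[\frac12-132\gamma_b,\frac12-6\gamma_b]$. Hence $\Phi(S^{(1)})=2\epsilon$ and $\Phi(S^{(2)})=4\epsilon$. The instance is $\epsilon$-separated with optimum $S^{(1)}$. Moreover,
\[
6\gamma_b\le\min_m(\mu_m^\star-\mu_{b,m})\le134\gamma_b,\qquad \min_{S\ni b}\Delta(S)\ge\tfrac14-2\epsilon,
\]
so Eq.~(\ref{eq:gap}) gives $\gamma_b\le\Gamma_b\le34\gamma_b$.

Under $\PP_b$, the number $u=\max_{m\in J}\mu_{b,m}-\frac12$ lies in $[6\gamma_b,108\gamma_b]$. Hence $\Phi(S^{(1)})=u<1/4$ and $\Phi(S^{(2)})=\max\{u-2\epsilon,4\epsilon\}=u-2\epsilon$. The instance is $\epsilon$-separated with optimum $S^{(2)}$.

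Let $n_b=\lfloor c_0\omega^2/(24\gamma_b)^2\rfloor$. We claim that the laws of the first $n_b$ pulls of $b$ under $\PP_0$ and $\PP_b$ are within $1/10$ in total variation. This is trivial if $n_b=0$. Otherwise, Theorem~\ref{thm:priors} gives the bound for the average of these pulls. The deviations from the average are independent of the average and have a law that does not depend on $\mu_b$, so the claim follows.

The event that the algorithm returns $S^{(1)}$ with $N_b\le n_b$ is determined by these pulls, the reward sequences of the other arms, and the algorithm's own randomness. The last two are independent of the first and have the same law under $\PP_0$ and $\PP_b$. Thus
\[
\PP_0\bigl(\text{output }S^{(1)},\ N_b\le n_b\bigr)\le\PP_b\bigl(\text{output }S^{(1)}\bigr)+\tfrac1{10}\le\delta+\tfrac1{10}.
\]
It follows that $\PP_0(N_b>n_b)\ge9/10-2\delta\ge1/2$. Summing over the probes gives
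\[
\E_0[\tau]\ge\frac12\sum_{b\ge L+2}(n_b+1)\ge\frac{c_0\omega^2}{1152}\sum_{b\ge L+2}\frac1{\gamma_b^2}.
\]
Some instance drawn under $\PP_0$ has at least this expected cost, and on it $\Gamma_b\ge\gamma_b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bi}]
Take $T=[M]$. Let arm $1$ have all means equal to $1/2$, and let the other $K-1$ arms be probes as above, with $\gamma_b=\epsilon$. Under $\PP_b$, the set $\{1,b\}$ has loss $0$, while every set without $b$ has loss at least $6\epsilon$. The same comparison gives $\PP_0(b\notin\widehat S,\,N_b\le n_b)\le\delta+1/10$. We may assume that the algorithm stops almost surely under $\PP_0$, since its expected cost is otherwise infinite. Then
\[
\sum_b\PP_0(N_b>n_b)\ge0.85(K-1)-\E_0|\widehat S|\ge K/4,
\]
and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\subsection{A lower bound for simultaneous searches}
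Let $1\le k\le K/4$ and $H=\lfloor K/(4k)\rfloor$, so that $kH\ge K/8$. Choose $2k$ distinct \emph{search objectives}, and assign to each a separate block of $H$ probe arms. This uses at most $K/2$ arms. A probe of objective $m$ has mean $1/2$ on $m$ and mean $1/8$ on all other objectives.

\emph{Marking} such a probe adds $6\epsilon\,\Sigma e_m/\sigma^2$ to its mean vector. Its mean on $m$ becomes $\frac12+6\epsilon$, and its other means remain in $[0,1/4]$. A \emph{marking} is a set of marked probes with at most one in each block. The means of all other arms are fixed.

\begin{lemma}\label{lem:count}
Suppose that every marking of size $k$ or $k+1$ gives an $\epsilon$-separated instance. Suppose also that extending a marking of size $k$ to one of size $k+1$ always changes the optimum. Then every $\delta$-correct algorithm has, on one of these instances,
\[
\E[\tau]\ge\frac{cK\sigma^2}{\epsilon^2}\log\frac{k+1}\delta.
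\]
\end{lemma}
\begin{proof}
Set
\[
\beta=\frac{4\delta}{k+1},\qquad n=\left\lfloor\frac{\sigma^2}{18\epsilon^2}\log\frac1{2\beta}\right\rfloor.
\]
Fix a probe of objective $m$. Let $\Lambda_0$ and $\Lambda_1$ be the laws of its first $n$ pulls $r_1,\ldots,r_n$ when it is unmarked and marked. Gaussian exponential tilting, which is valid also for singular $\Sigma$, gives
\[
\frac{d\Lambda_1}{d\Lambda_0}=\exp\left(\frac{6\epsilon}{\sigma^2}\sum_{i=1}^n\bigl(r_{i,m}-\tfrac12\bigr)-\frac{18n\epsilon^2}{\sigma^2}\right).
\]
Let $\Lambda$ be $\Lambda_0$ conditioned on the sum being nonnegative. Then $\Lambda_0\ge\frac12\Lambda$ and $\Lambda_1\ge\beta\Lambda$. These inequalities also hold trivially when $n=0$.

We may therefore generate the first $n$ pulls of each probe independently as follows. Declare the probe \emph{hidden} with probability $1/2$ if it is unmarked, and with probability $\beta$ if it is marked. Draw its pulls from $\Lambda$ if it is hidden, and from the normalized remainder of its law otherwise.

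Let $B$ be a marking of size $k$, and let $b$ be one of the $kH$ probes in its unmarked blocks. Let $A_B$ be the event that the algorithm returns the optimum for $B$ and that no probe of $B$ is hidden. Then $\PP_B(A_B)\ge1-\delta-k\beta\ge3/4$. Let $E_b$ be the event that $b$ is hidden and $N_b\le n$. Given that $b$ is hidden, its first $n$ pulls have the same law whether or not it is marked. Hence
\begin{equation}\label{eq:switch}
\PP_{B\cup\{b\}}(A_B\cap E_b)=2\beta\,\PP_B(A_B\cap E_b)\ge2\beta\left(\tfrac14-\PP_B(N_b>n)\right).
\end{equation}

Now fix a marking $B'$ of size $k+1$. The events $A_{B'\setminus\{b\}}\cap E_b$, for $b\in B'$, are disjoint, because on each of them $b$ is the only hidden probe of $B'$. Each is an error under $B'$, so their probabilities sum to at most $\delta$.

Let $\bar q$ be the average of $\PP_B(N_b>n)$ over all pairs $(B,b)$. Averaging over $B'$ and using Eq.~(\ref{eq:switch}) gives
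\[
\delta\ge2\beta(k+1)\left(\tfrac14-\bar q\right)=8\delta\left(\tfrac14-\bar q\right).
\]
Thus $\bar q\ge1/8$, and some $B$ has $\E_B[\tau]\ge kH(n+1)/8$. Finally, $(k+1)/\delta\ge40$ implies $\log\frac1{2\beta}\ge\frac25\log\frac{k+1}\delta$, which proves the lemma.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, it suffices to obtain each term separately. In the constructions below, every unspecified mean of an arm other than a probe is $0$.

\paragraph{Latent groups: the width.}
Theorem~\ref{thm:profile} with all $\gamma_b=\epsilon$ gives $\mathsf T_L\ge cK\omega^2/\epsilon^2$.

\paragraph{Latent groups: the term $\log(\log K/\delta)$.}
Let $k=\lfloor\frac14\log K\rfloor\ge1$. Choose $2k$ search objectives and $L-1$ private objectives, with one anchor of mean $1/2$ on each private objective. The remaining objectives are control objectives. There is at least one, because $2k+L\le M$.

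For every $k$-element set $I$ of search objectives, add an arm $a_I$. It has mean $1/2$ on $I$ and on the control objectives, and mean $\frac12-6\epsilon$ on the other search objectives. Add one more arm $a_0$, with mean $1/2$ on the search objectives and mean $\frac12-9\epsilon$ on the control objectives. Including the anchors, this uses at most $4^k+L\le K/2$ arms.

A set has loss at least $1/4$ unless it consists of the anchors and one of the arms $a_I$ or $a_0$. With $a_0$, the loss is $9\epsilon$. With $a_I$, the loss is $6\epsilon$ if all marked objectives lie in $I$, and $12\epsilon$ otherwise. A marking of size $k$ therefore selects a unique $a_I$, and a marking of size $k+1$ selects $a_0$. The gap is $3\epsilon$ in both cases. Lemma~\ref{lem:count} applies with $k+1\ge\frac14\log K$.

\paragraph{Latent groups: the term $\log L$.}
For $L\le2$, this term is dominated by $\log(1/\delta)$. Otherwise, let $k=\lfloor(L-1)/2\rfloor$. For each of the $2k$ search objectives, add an arm with mean $\frac12+2\epsilon$ on that objective. Divide the other objectives into $L-2k$ nonempty classes, and for each class add an arm with mean $1/2$ on it.

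There are exactly $L$ objective-wise best arms. Together they have loss $0$, and omitting any of them costs at least $2\epsilon$. Marking a new block changes the best arm of its objective. Lemma~\ref{lem:count} applies with $k+1\ge L/2$. This completes the latent-group case.

\paragraph{Known groups: the term $\log Q$.}
Assume $Q\ge2$ and let $k=\lfloor Q/2\rfloor$. Choose one search objective in each of $2k$ groups. Arm $1$ has all means equal to $1/2$. Arm $2$ has mean $\frac12+2\epsilon$ on the search objectives and mean $\frac12-4\epsilon$ elsewhere.

In a group with no search objective, arm $1$ is optimal. In a group with a search objective and at least one other objective, the optimum is arm $1$ without a mark and arm $2$ with a mark. In a group consisting of a search objective alone, it is arm $2$ without a mark and the marked probe otherwise. All gaps are at least $2\epsilon$, so Lemma~\ref{lem:count} applies with $k+1\ge Q/2$.

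\paragraph{Known groups: the term $\log(\log K/\delta)$.}
Take a largest group $G$, so that $|G|\ge M/Q\ge4$, and let
\[
k=\min\left\{\left\lfloor\tfrac14\log K\right\rfloor,\ \left\lfloor\tfrac{|G|-1}2\right\rfloor\right\}\ge1.
\]
Inside $G$, use the construction with the arms $a_I$ and $a_0$, taking $L=1$. Give $a_0$ mean $1/2$ outside $G$, so that it is optimal in all other groups with gap at least $1/4$. Lemma~\ref{lem:count} gives the term $\log((k+1)/\delta)$. Since
\[
Q(k+1)\ge\min\left\{\tfrac14\log K,\tfrac M2\right\}=\tfrac14\log K,
\]
this and the preceding construction give $\mathsf T_{\mathcal G}\ge cK\sigma^2\epsilon^{-2}\log(Q\log K/\delta)$.

\paragraph{Known groups: the width.}
If $\omega<2\sigma(1+\sqrt{2\log Q})$, the bound just proved dominates the width term. Assume the opposite. After centering, the variables $\max_{m\in G_q}|Z_m|$ are $\sigma^2$-sub-Gaussian, so
\[
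\omega\le\max_q\omega(G_q)+\sigma\sqrt{2\log Q}.
\]
Some group therefore has $\omega(G_q)\ge\omega/2+\sigma$. Removing one of its objectives leaves a nonempty set $T$ with $\omega(T)\ge\omega/2$.

Use the construction of Appendix~\ref{app:profile} with this $T$, with $L=1$, and with all $\gamma_b=\epsilon$. The group $G_q$ contains $J$ and a control objective, so the losses computed there hold within $G_q$. In every other group, arm $1$ is optimal with gap $4\epsilon$. The same argument gives $\mathsf T_{\mathcal G}\ge cK\omega^2/\epsilon^2$.
\end{proof}

\end{document}
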